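# Characterization of Gradient Dominance for Linear Residual Networks by Coxeter Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity shortcuts are a standard component of deep networks, but their effect on the loss near degenerate minimizers is poorly understood. Zhou and Liang showed that the square loss of a linear residual network is gradient dominated near its full-rank global minimizers. We determine the best exponent that survives at all global minimizers and all widths. We attach to the network a star graph, with an arm of $r-2$ edges for each residual unit of depth $r\ge2$. If this graph is a Dynkin diagram with Coxeter number $h$, then the Łojasiewicz inequality holds with exponent $1-1/(2h)$ at every global minimizer, and we construct examples in which no smaller exponent works. For every other graph, no exponent below $1$ works for all widths. For instance, three units of depths $3,4,6$ give the diagram $\mathsf E_8$ and the exact exponent $59/60$, while depths $3,4,7$ admit no width-independent exponent. The worst case already occurs at the origin when the network learns the identity map.

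## 1 Introduction

Residual networks (He et al., 2016) are built from short stacks of layers, each bypassed by an identity shortcut. Their linear version keeps the nonconvexity of training while remaining open to exact analysis. It has therefore become a common model for studying how architecture shapes the landscape of the loss.

One landscape property that controls the convergence of first-order methods is the *gradient dominance condition*. We say that a function $f$ is gradient dominated *of order* $\alpha\ge1$ at a global minimizer $x^*$ if, for some $\lambda>0$ and all $x$ near $x^*$,

$$
\big(f(x)-f(x^*)\big)^{2-1/\alpha}\le\lambda\,\|\nabla f(x)\|^2. \tag{1}
$$

This is the inequality of Łojasiewicz (1963) with exponent $1-1/(2\alpha)$. The model case is $f(x)=|x|^{2\alpha}$, and a larger order is a weaker statement. Order $1$ is the usual gradient dominance condition, which yields linear convergence (Karimi et al., 2016). Higher orders yield polynomial rates.

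Hardt and Ma (2017) proved order $1$ near the origin when each shortcut skips one layer. Zhou and Liang (2017, Theorem 2) proved order $1$ for every shortcut depth $r$, at minimizers whose parameter matrices all have full rank. For $r\ge2$ this excludes the origin, where the network computes the identity. The goal of this paper is to find how much of their theorem survives without the rank assumption.

A single product of $r$ matrices has worst order $r$ (Elhishi et al., 2026), and one might expect the same of a network whose units have depth $r$. We show that the units interact, and that the outcome follows the classification of Dynkin diagrams.

### 1.1 Our Contributions

We consider $l$ residual units of depths $r_1,\dots,r_l\ge2$. Let $\Gamma$ be the star graph whose $k$-th arm has $r_k-2$ edges. Let $h$ be its Coxeter number, with $h=\infty$ if $\Gamma$ is not a Dynkin diagram.

**Gradient dominance at every minimizer:** If $h$ is finite, then the square loss is gradient dominated of order $h$ at every global minimizer, at any width (Theorem 1). The main tool is a trace inequality for representations of Dynkin diagrams (Proposition 3).

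**Matching lower bound:** For every integer $s$ with $2\le s\le h$, we construct minimizers at which every order below $s$ fails (Theorem 2). They exist whenever the target map fixes a subspace of large enough dimension. One construction covers all architectures.

**Classification of architectures:** The best width-independent order is therefore exactly $h$. One, two and three units of depth $3$ have orders $3$, $4$ and $6$. Two units of depth $r$ have order $2r-2$. The depths $(3,4,4)$, $(3,4,5)$ and $(3,4,6)$ have orders $12$, $18$ and $30$. Adding units of depth $2$ never changes the answer.

### 1.2 Related Work

**Łojasiewicz exponents of linear networks:** Josz and Ouyang (2026) obtained the worst-case exponent $3/4$ for two-layer matrix factorization, and the exponent $1/2$ for deep linear networks under rank conditions. Chen et al. (2025) proved error bounds for the regularized loss. The closest result is that of Elhishi et al. (2026), who proved the sharp exponent $1-1/(2r)$ for one product of $r$ matrices, with rectangular layers and explicit constants. In our classification a single product is the diagram $\mathsf A_{r-1}$. We use their identity for the product of the gradient blocks and their treatment of a nonzero target (their Lemmas 2.3 and 2.2). These suffice for one product, because the error determines that product. With several units the error determines only a sum of products, which can cancel.

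**Other landscape properties of linear residual networks:** Li et al. (2016) studied how the Hessian at the origin depends on the shortcut depth. Zhang et al. (2026) showed that the position of a shortcut can decide between linear and sublinear convergence. Zhang and Peyré (2026) proved exponential convergence, uniformly in the number of units, under a gap condition on conserved quantities and a norm bound. These works do not determine the exponent at degenerate minimizers of a network with several units.

**Sums of matrices and star graphs:** Preprojective algebras go back to Gelfand and Ponomarev (1979). Their connection with matrices of prescribed type that sum to zero was developed by Crawley-Boevey (2003). A related threshold is that every complex trace-zero matrix is a sum of four square-zero matrices, but not always of three (Wang and Wu, 1991).

Our proofs rely on one external result, the Hilbert series given by Malkin et al. (2006). They also adapt three classical ideas: norms defined through matrix products (Rota and Strang, 1960), balancing a representation by minimizing its norm (Kempf and Ness, 1979; King, 1994), and the rotation between real and complex moment maps (see Nakajima, 1994). To our knowledge, the trace inequality and the link between Łojasiewicz exponents of networks and Coxeter numbers are new.

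## 2 Preliminaries of Linear Residual Networks

In this section, we describe the loss and rewrite it in a form suited to local analysis. We then introduce the graph of an architecture and its algebra.

Throughout, $X,Y\in\mathbb R^{d\times m}$ are the input and output data. As in Zhou and Liang (2017), we assume that $\Sigma_{XX}:=XX^\top$ and $\Sigma_{XY}:=XY^\top$ are invertible. The least-squares target $R:=\Sigma_{XY}^\top\Sigma_{XX}^{-1}$ is then invertible. We write $\|\cdot\|$ for the Euclidean norm of a vector or a full gradient, and for the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $[l]:=\{1,\dots,l\}$.

### 2.1 The Square Loss

The parameters are matrices $A_{kq}\in\mathbb R^{d\times d}$ for $k\in[l]$ and $q\in[r_k]$. The loss is

$$
f(A):=\tfrac12\|W_l\cdots W_1X-Y\|_F^2,\qquad W_k:=I+A_{kr_k}\cdots A_{k1},
$$

and its minimal value is $f^*$. Zhou and Liang consider equal depths $r_k=r$.

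Put $Z_0:=\Sigma_{XX}^{1/2}$ and $T:=(R-I)Z_0$. We compare $f$ with the loss of $l$ parallel branches,

$$
F(B):=\tfrac12\|E\|_F^2,\qquad E:=\sum_{k=1}^lP_k-T,\qquad P_k:=B_{kr_k}\cdots B_{k1}.
$$

**Proposition 1.** *Define $B_{k1}:=A_{k1}W_{k-1}\cdots W_1Z_0$, and $B_{kq}:=A_{kq}$ for $q\ge2$. The map $A\mapsto B$ is a diffeomorphism between the open sets*

$$
\{A: W_k\text{ is invertible for all }k<l\}\quad\text{and}\quad\{B: Z_0+P_1+\dots+P_k\text{ is invertible for all }k<l\}.
$$

*The first set contains every global minimizer of $f$, and $f(A)-f^*=F(B)$.*

Locally, a diffeomorphism changes the norm of the gradient by a bounded factor. Hence $f$ and $F$ satisfy (1) with the same orders at corresponding minimizers. If some $r_k=1$, then one gradient block of $F$ equals $E$, and order $1$ holds at every minimizer. We therefore assume $r_k\ge2$ for all $k$.

### 2.2 The Graph of an Architecture

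The graph $\Gamma$ has a center $0$ and vertices $(k,j)$ for $k\in[l]$ and $1\le j\le r_k-2$. We write $(k,0):=0$ and join $(k,j-1)$ to $(k,j)$. Table 1 lists the cases in which $\Gamma$ is a Dynkin diagram, and may be read as the definition of $h$. Its last column is used in Section 4.

| Depths other than $2$, in any order | $\Gamma$ | Coxeter number $h$ | Sufficient width $n_h$ |
|---|---|---|---|
| none | $\mathsf A_1$ | $2$ | $1$ |
| $r$ | $\mathsf A_{r-1}$ | $r$ | $1$ |
| $r,\ r'$ | $\mathsf A_{r+r'-3}$ | $r+r'-2$ | $\min\{r,r'\}-1$ |
| $3,\ 3,\ r$ | $\mathsf D_{r+1}$ | $2r$ | $2r-2$ |
| $3,\ 4,\ 4$ | $\mathsf E_6$ | $12$ | $12$ |
| $3,\ 4,\ 5$ | $\mathsf E_7$ | $18$ | $24$ |
| $3,\ 4,\ 6$ | $\mathsf E_8$ | $30$ | $60$ |
| anything else | not Dynkin | $\infty$ | |

*Table 1: Architectures and their Coxeter numbers.*

### 2.3 The Preprojective Algebra

For adjacent vertices $u\sim v$, let $a_{uv}$ denote an *arrow* from $v$ to $u$, so that each edge carries two arrows. A *path* $p$ is a sequence of consecutive arrows, composed from right to left, and $|p|$ is its length. Paths may backtrack. Each vertex $v$ also has a path $e_v$ of length zero. The real linear combinations of paths form the path algebra, in which paths that cannot be composed have product zero.

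Give the vertex $v=(k,j)$ the sign $\sigma_v:=(-1)^j$, and define

$$
\mu:=\sum_v\sigma_v\sum_{u\sim v}a_{vu}a_{uv}.
$$

The *preprojective algebra* $\Pi$ is the quotient of the path algebra by the two-sided ideal generated by $\mu$. The signs do not affect this ideal, since it contains each $\mu e_v$. We write $\Pi_j$ for the span in $\Pi$ of the paths of length $j$. Thus $\Pi_je_0$ is spanned by those that start at the center.

A *representation* $a$ of $\Gamma$ is a finite-dimensional real space $V=\bigoplus_vV_v$ with linear maps $a_{uv}:V_v\to V_u$, extended by zero to $V$. Every path then acts on $V$, with $e_v$ the projection onto $V_v$. We write $\mu(a)$ for the action of $\mu$, which need not vanish. Adjacent vertices have opposite signs, so

$$
\mathrm{Tr}\,\mu(a)=0. \tag{2}
$$

The Coxeter number enters our analysis only through the following known fact.

**Proposition 2** (from Malkin et al., 2006). *If $h$ is finite, then $\Pi_{h-1}=0$. In all cases, $\Pi_Ne_0\ne0$ for every integer $N$ with $0\le N\le h-2$.*

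## 3 Gradient Dominance Condition of Order $h$

In this section, we establish (1) with $\alpha=h$ at all global minimizers. We first describe what a small gradient says about each branch, and then combine the branches.

### 3.1 The Gradient of One Branch

For a matrix $H$, define

$$
G_{kq}(H):=B_{k(q-1)}\cdots B_{k1}\,H\,B_{kr_k}\cdots B_{k(q+1)},
$$

where empty products are identity matrices. The following identities are verified in Supplement B:

$$
\nabla_{B_{kq}}F=G_{kq}(E^\top)^\top, \tag{3}
$$

$$
P_kH=B_{kr_k}G_{kr_k}(H),\qquad HP_k=G_{k1}(H)B_{k1},\qquad H(P_kH)^{r_k-1}=G_{k1}(H)\cdots G_{kr_k}(H). \tag{4}
$$

When the gradient is small, (4) says that each $P_kE^\top$ is nearly nilpotent. For $T=0$ these matrices sum to $EE^\top$, which has positive trace. A sum of exactly nilpotent matrices has trace zero, so the task is to make this conflict quantitative.

### 3.2 Gradient Dominance at All Global Minimizers

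We call a norm on a representation *Euclidean* if it comes from an inner product that makes the spaces $V_v$ mutually orthogonal. Given two such norms $|\cdot|_1$ and $|\cdot|_2$, we write $|K|_{i\to j}:=\sup_{|x|_i\le1}|Kx|_j$.

**Proposition 3.** *Suppose that $h$ is finite. Consider a representation $a$ of total dimension $n$ with two Euclidean norms. Let $\mu(a)=K+L$, where $K$ and $L$ preserve every $V_v$. Let $M>0$ bound the operator norm of every arrow in both norms, and suppose that $|\mathrm{Tr}\,K|\le M^2$. Then*

$$
|\mathrm{Tr}\,K|^{\,h}\le C_n\,M^{2h-4}\,|K|_{1\to2}\,|L|_{2\to1},
$$

*where $C_n$ depends only on $n$ and $\Gamma$.*

The constant does not depend on how far apart the two norms are. This matters because one of our norms is built from the error matrix, whose singular values can lie on many different scales. Applying Proposition 3 to a representation built from the branches gives the following result.

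**Theorem 1.** *Consider $f(A)$ of a linear residual network with $h<\infty$, and any global minimizer $A^*$. There exist $\lambda>0$ and a neighborhood of $A^*$ in which*

$$
\big(f(A)-f^*\big)^{2-1/h}\le\lambda\,\|\nabla f(A)\|^2 .
$$

We note that no rank condition is imposed on $A^*$. The constant and the neighborhood depend on the width, the data and $A^*$, but the order depends on the depths alone. By the standard Łojasiewicz argument, gradient flow started near $A^*$ converges to a global minimizer, with $f-f^*=O(\tau^{-h/(h-1)})$ at time $\tau$.

The proof also shows that order $1$ holds at every global minimizer, for any architecture, when $R-I$ is invertible. Higher orders thus arise only when the target leaves some directions unchanged.

## 4 Lower Bound on the Order of Gradient Dominance

In this section, we show that Theorem 1 can be neither sharpened nor extended to any other architecture.

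### 4.1 Branches with Small Gradient

The three quantities in (4) are the only obstacles to a small gradient. In the next statement we drop the branch index.

**Proposition 4.** *Let $r\ge2$, $\gamma>0$ and $P,H\in\mathbb R^{n\times n}$ satisfy*

$$
\|P\|\le1,\qquad \|PH\|\le\gamma,\qquad\|HP\|\le\gamma,\qquad\|H(PH)^{r-1}\|\le\gamma^r .
$$

*Then $P=B_r\cdots B_1$ for square matrices with $\|B_q\|\le2$ and $\|G_q(H)\|\le2\gamma$ for all $q\in[r]$.*

It therefore suffices to construct the products $P_k$. We obtain them from a nonzero path in $\Pi$, and a path of length $N$ produces order $N+2$.

### 4.2 Minimizers of Order $h$

For an integer $s\ge2$, let $n_s:=\sum_{j=0}^{s-2}\dim(e_0\Pi_je_0)$. For finite $h$ we have $n_h=\dim(e_0\Pi e_0)$. Its values in Table 1 follow from Malkin et al. (2006, Propositions 3.1 and 3.3).

**Theorem 2.** *Consider $f(A)$ of any linear residual network, and an integer $s$ with $2\le s\le h$. Suppose that $\dim\ker(R-I)\ge n_s$. Then there is a global minimizer $A^*$ at which $f$ is not gradient dominated of any order $\alpha<s$. If $R=I$, one can take $A^*=0$.*

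The hypothesis holds when $Y=X$ is an invertible $d\times d$ matrix with $d\ge n_s$. If $X$ has distinct singular values, these data satisfy all the data assumptions of Zhou and Liang (2017). Combining the two theorems gives the classification.

**Corollary 1.** *An order $\alpha$ is valid for all widths, all data and all global minimizers if and only if $\alpha\ge h$. In particular, for $l$ units of equal depth $r$, such an order exists if and only if $(l-2)(r-2)\le1$.*

To illustrate the interaction between units, take two branches of depth $3$ with $d=2$ and $T=0$. For small $t>0$ and $u:=1+t^4$, let

$$
B_{13}=\begin{pmatrix}t&t^2\\-1&0\end{pmatrix},\qquad
B_{12}=\frac12\begin{pmatrix}-t^6&tu\\tu&-u\end{pmatrix},\qquad
B_{11}=\begin{pmatrix}t&1\\t^2&0\end{pmatrix}.
$$

Obtain the second branch by conjugating each matrix by $\mathrm{diag}(1,-1)$. Then

$$
P_1=\frac12\begin{pmatrix}t^4&t^3\\-t^3&t^6\end{pmatrix},\qquad E=P_1+P_2=\begin{pmatrix}t^4&0\\0&t^6\end{pmatrix},
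$$

and direct multiplication shows that all six gradient blocks are $O(t^7)$. Hence $\|\nabla F\|^2=O(F^{2-1/4})$. This is order $4$, the Coxeter number of $\mathsf A_3$, although each branch alone has order $3$.

Theorem 2 also limits the regularity condition, which Zhou and Liang (2017, Theorem 5) proved along a cone of directions. Suppose that this condition held on a whole neighborhood of $A^*$, even with a reference minimizer allowed to depend on $A$. Then $\|\nabla f\|$ would dominate the distance to the set of minimizers, which implies order $1$. No such extension is therefore possible at the minimizers of Theorem 2.

## 5 Conclusion

In this paper, we determined the best width-independent order of gradient dominance for every linear residual architecture with square layers. It equals the Coxeter number of a star graph formed from the shortcut depths, and it is finite exactly for the Dynkin diagrams.

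Several questions remain. Our lower bound concerns the inequality (1), and we have not shown that gradient flow trajectories attain the corresponding rate. Do they? Can the constant in Proposition 3 be made polynomial in the dimension? Which algebra replaces $\Pi$ when the shortcuts are nested or the target $R$ is singular?

## References

Chen, P., Jiang, R., and Wang, P. (2025). Error bound analysis for the regularized loss of deep linear neural networks. arXiv:2502.11152.

Crawley-Boevey, W. (2003). On matrices in prescribed conjugacy classes with no common invariant subspace and sum zero. *Duke Mathematical Journal*, 118.

Elhishi, A., Roux, C., and d'Aspremont, A. (2026). Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.

Gelfand, I. M. and Ponomarev, V. A. (1979). Model algebras and representations of graphs. *Functional Analysis and Its Applications*, 13.

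Hardt, M. and Ma, T. (2017). Identity matters in deep learning. In *ICLR*.

He, K., Zhang, X., Ren, S., and Sun, J. (2016). Deep residual learning for image recognition. In *CVPR*.

Josz, C. and Ouyang, W. (2026). Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553.

Karimi, H., Nutini, J., and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*.

Kempf, G. and Ness, L. (1979). The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732.

King, A. D. (1994). Moduli of representations of finite dimensional algebras. *Quarterly Journal of Mathematics*, 45.

Li, S., Jiao, J., Han, Y., and Weissman, T. (2016). Demystifying ResNet. arXiv:1611.01186.

Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*. CNRS.

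Malkin, A., Ostrik, V., and Vybornov, M. (2006). Quiver varieties and Lusztig's algebra. *Advances in Mathematics*, 203. arXiv:math/0403222.

Nakajima, H. (1994). Instantons on ALE spaces, quiver varieties, and Kac–Moody algebras. *Duke Mathematical Journal*, 76.

Rota, G.-C. and Strang, G. (1960). A note on the joint spectral radius. *Indagationes Mathematicae*, 22.

Wang, J.-H. and Wu, P. Y. (1991). Sums of square-zero operators. *Studia Mathematica*, 99.

Zhang, S. Y. and Peyré, G. (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

Zhang, Y., Li, B., He, N., and Giannakis, G. B. (2026). ANCRe: Adaptive neural connection reassignment for efficient depth scaling. arXiv:2602.09009.

Zhou, Y. and Liang, Y. (2017). Characterization of gradient dominance and regularity conditions for neural networks. arXiv:1710.06910.

---

# Supplementary Materials

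## A Proof of Main Results

### Proof of Proposition 1

Let $W:=W_l\cdots W_1$. Since $(RX-Y)X^\top=0$, we have

$$
\|WX-Y\|_F^2=\|(W-R)Z_0\|_F^2+\|RX-Y\|_F^2 .
$$

The value $W=R$ is attained by letting one unit factor $R-I$ and setting the others to zero. Thus $f-f^*=\frac12\|(W-R)Z_0\|_F^2$. At a global minimizer $W=R$ is invertible, and hence so is each $W_k$.

Put $Z_k:=W_k\cdots W_1Z_0$. Then $Z_k-Z_{k-1}=(W_k-I)Z_{k-1}=P_k$, so $Z_k=Z_0+P_1+\dots+P_k$. In particular $(W-R)Z_0=E$, and the first open set is mapped into the second. On the second set, the formula

$$
A_{k1}=B_{k1}(Z_0+P_1+\dots+P_{k-1})^{-1}
$$

defines a smooth inverse, as one checks by induction on $k$. ∎

### Proof of Proposition 2

Let $\mathsf C$ be the adjacency matrix of $\Gamma$, and let $\mathcal H(z)_{uv}:=\sum_j\dim(e_u\Pi_je_v)z^j$. Malkin et al. (2006, Theorem 1.3 and Section 2.4) prove the following for connected graphs, over fields of characteristic zero.

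- If $\Gamma$ is a Dynkin diagram, then $\Pi$ is finite-dimensional and $\mathcal H(z)(I-\mathsf Cz+z^2I)=I+\mathsf Pz^h$ for a permutation matrix $\mathsf P$.
- If $\Gamma$ has no loops and is not a Dynkin diagram, then $(I-\mathsf Cz+z^2I)\mathcal H(z)=I$.

In the first case, comparing leading terms shows that $\mathcal H$ has degree $h-2$ and leading coefficient $\mathsf P$. Hence $\Pi_{h-1}=0$ and $\Pi_{h-2}e_0\ne0$. In the second case, the same comparison shows that no column of $\mathcal H$ is a polynomial, so $\Pi_je_0\neq0$ for infinitely many $j$. The claim follows because every initial segment of a path that is nonzero in $\Pi$ is also nonzero. ∎

### Proof of Proposition 3

We use induction on $n$, the case $n=0$ being trivial. In this proof, $c$ and $C$ are positive constants that depend only on $n$ and $\Gamma$. Write

$$
J:=|\mathrm{Tr}\,K|=|\mathrm{Tr}\,L|,\qquad\omega:=|K|_{1\to2}\,|L|_{2\to1},
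$$

where the two expressions for $J$ agree by (2). After dividing $a$ by $M$, and $K,L$ by $M^2$, we may assume that $M=1$ and $0<J\le1$. We must show that $J^h\le C\omega$.

The proof has two steps. We first change the norms until $K$ or $L$ is as large as the arrows allow. We then delete one dimension.

**Step 1: Changing the norms.** For $\theta\in(0,1]$ and $i\in\{1,2\}$, define

$$
|x|_{i,\theta}^2:=\sum_{|p|\le h-2}\theta^{-2|p|}\,|px|_i^2 ,
$$

where the sum is over paths. Each path vanishes on all but one $V_v$, so these norms are Euclidean. The paths of length zero contribute $|x|_i^2$, and every path has operator norm at most $1$. Therefore

$$
|x|_i\le|x|_{i,\theta}\le C\theta^{2-h}|x|_i . \tag{5}
$$

Let $M(\theta)$ be the largest operator norm of an arrow in either new norm, with $M(\theta)=0$ if there are no arrows. This function is continuous. By (5), there is a constant $\kappa\ge2$, depending only on $\Gamma$, with $M(1)<\kappa$.

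Choose $\theta\in[\sqrt J,1]$ with $M(\theta)=\kappa\theta$ if one exists, and choose $\theta=\sqrt J$ otherwise. By continuity, $M(\theta)\le\kappa\theta$ in both cases. We claim that

$$
K\text{ or }L\text{ has operator norm at least }c\,\theta^2\text{ in one of the new norms.} \tag{6}
$$

If $\theta=\sqrt J$, this holds because $|\mathrm{Tr}\,K|$ is at most $n$ times any operator norm of $K$.

Otherwise $M(\theta)=\kappa\theta$, so $\Gamma$ has an edge and $h\ge3$. Let $\nu$ be the larger of the operator norms of $\mu(a)$ in the two new norms. By Proposition 2, each path $p$ of length $h-1$ is a fixed linear combination of terms $p'\mu p''$ with $|p'|+|p''|=h-3$. Hence

$$
|px|_i\le|px|_{i,\theta}\le C\theta^{h-3}\nu\,|x|_{i,\theta}.
$$

For an arrow $b$, the composable products $pb$ are distinct paths of length $|p|+1$. It follows that

$$
|bx|_{i,\theta}^2\le\theta^2|x|_{i,\theta}^2+\theta^{4-2h}\sum_{|p|=h-1}|px|_i^2\le\big(\theta^2+C\nu^2\theta^{-2}\big)|x|_{i,\theta}^2 .
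$$

Thus $\kappa^2\theta^2\le\theta^2+C\nu^2\theta^{-2}$, which gives $\nu\ge c\theta^2$. Since $\mu(a)=K+L$, claim (6) follows.

Now replace $a,K,L$ by $a/\theta,K/\theta^2,L/\theta^2$, and use the new norms. The quantity $J^h$ is multiplied by $\theta^{-2h}$. By (5), $\omega$ is multiplied by at most $C\theta^{2(2-h)-4}=C\theta^{-2h}$. It therefore suffices to prove $J^h\le C\omega$ for the new data. These have the following properties:

- $J\le1$;
- every arrow has operator norm at most $\kappa$ in both norms;
- $K$ or $L$ has operator norm at least $c$ in one of the norms.

Exchanging $K$ with $L$ and the first norm with the second changes neither $J$ nor $\omega$. We may thus assume that the last property holds for $K$. We may also assume $\omega\le1$, since otherwise there is nothing to prove.

**Step 2: Deleting one dimension.** In each $V_v$, choose a basis that is orthonormal for the first norm and orthogonal for the second. Multiplying the second norm by a scalar changes neither $\omega$ nor the properties above. We choose this scalar so that $|x|_1\le|x|_2$ for all $x$, with equality at some basis vector $z$. Then

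$$
|K|_{1\to2}\ge\max\{|K|_{1\to1},|K|_{2\to2}\}\ge c,\qquad\text{and hence}\qquad|L|_{2\to1}\le C\omega. \tag{7}
$$

Let $\pi$ be the coordinate projection onto $z$, and let $\bar\pi:=I-\pi$. Both projections are orthogonal for both norms, and $|\pi|_{1\to2}=1$. On the space $\bar\pi V$ of dimension $n-1$, define

$$
a'_{uv}:=\bar\pi a_{uv}\bar\pi,\qquad L':=\bar\pi L\bar\pi,\qquad K':=\mu(a')-L' .
$$

The maps $K'$ and $L'$ preserve the vertex spaces, and

$$
K'=\bar\pi K\bar\pi-\sum_v\sigma_v\sum_{u\sim v}\bar\pi a_{vu}\,\pi\,a_{uv}\bar\pi .
$$

Each term of the double sum has $1\to2$ norm at most $\kappa^2$. By (7),

$$
|K'|_{1\to2}\le|K|_{1\to2}+C\le C|K|_{1\to2}.
$$

Also $|L'|_{2\to1}\le|L|_{2\to1}$. Hence the product of these two norms is at most $C\omega$.

Let $J':=|\mathrm{Tr}\,K'|=|\mathrm{Tr}\,L'|$. Using (7) again,

$$
|J-J'|\le|\mathrm{Tr}(\pi L\pi)|\le|Lz|_1\le|L|_{2\to1}\le C\omega .
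$$

In particular $J'\le C$. The induction hypothesis applies with the bounded constant $\max\{\kappa,\sqrt{J'}\}$ in place of $M$, and gives $J'\le C\omega^{1/h}$. Therefore $J\le C\omega^{1/h}+C\omega\le C\omega^{1/h}$. ∎

### Proof of Proposition 4

Let $\Psi:=HP/\gamma$. Then $\|\Psi\|\le1$, and $\|P\Psi x\|\le\|Px\|$ because $P\Psi=(PH/\gamma)P$. Choose $\delta\in(0,1]$ with $\delta\|H\|\le\gamma$. For $1\le q\le r-1$, choose an invertible matrix $\Omega_q$ such that

$$
\|\Omega_qx\|^2=\|\Psi^qx\|^2+\|Px\|^2+\delta^2\|x\|^2\quad\text{for all }x,
$$

and set $\Omega_0:=I$. Define

$$
B_q:=\Omega_q\Omega_{q-1}^{-1}\quad(1\le q\le r-1),\qquad B_r:=P\Omega_{r-1}^{-1}.
$$

Their product is $P$. We have $\|B_1\|\le\sqrt3$. The other factors have norm at most $1$, because $\|\Omega_qx\|\le\|\Omega_{q-1}x\|$ for $q\ge2$ and $\|Px\|\le\|\Omega_{r-1}x\|$.

For $q\le r-1$ we have $G_q(H)=\gamma\,\Omega_{q-1}\Psi\Omega_q^{-1}$. Comparing terms in the definition gives $\|\Omega_{q-1}\Psi x\|\le\|\Omega_qx\|$, so $\|G_q(H)\|\le\gamma$. Finally, $G_r(H)=\Omega_{r-1}H$, and

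$$
\|\Omega_{r-1}Hx\|^2=\gamma^{-2(r-1)}\|H(PH)^{r-1}x\|^2+\|PHx\|^2+\delta^2\|Hx\|^2\le3\gamma^2\|x\|^2 .\qquad∎
$$

### Proof of Theorem 1

By Proposition 1, it suffices to treat $F$ near a point where $E=0$. Fix $\beta\ge1$ such that $\|B_{kq}\|\le\beta$ on a neighborhood of that point. Here the constants may depend on $\beta$, $T$, $d$ and the depths. Consider a point of the neighborhood with $0<\epsilon:=\|E\|_F\le1$, and let $g:=\|\nabla F\|$.

**Step 1: Removing the target.** We have $TE^\top=\sum_kP_kE^\top-EE^\top$. By (3) and (4), $\|TE^\top\|_F\le C(g+\epsilon^2)$. With $T^\dagger$ the pseudoinverse, put

$$
H:=(I-T^\dagger T)E^\top .
$$

Then $TH=0$ and $\|E^\top-H\|_F\le C(g+\epsilon^2)$. If $T$ is invertible, then $H=0$, and this already gives $\epsilon\le Cg$ for small $\epsilon$. This proves the remark on order $1$ after the theorem.

In general, each $G_{kq}$ is a linear map of bounded norm. We can therefore set $\gamma:=C_0(g+\epsilon^2)$, with a constant $C_0$ so large that

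$$
\|E^\top-H\|_F\le\gamma,\qquad\|G_{kq}(H)\|\le\gamma/\beta\quad\text{for all }k,q .
$$

Define $S_k:=P_kH/\gamma$. The three identities in (4) give, in turn,

$$
\|S_k\|\le1,\qquad\|HS_kx\|\le\|Hx\|\ \text{ for all }x,\qquad\|HS_k^{r_k-1}\|\le\gamma . \tag{8}
$$

The properties of $H$ also give

$$
\sum_kS_k=EH/\gamma,\qquad\mathrm{Tr}(EH)\ge\epsilon^2-\epsilon\gamma . \tag{9}
$$

**Step 2: A representation of $\Gamma$.** Let $V_v:=\mathbb R^d$ at every vertex. The outward arrow from $(k,j-1)$ to $(k,j)$ acts as $(-1)^{j-1}I$, and the inward arrow on the same edge acts as $S_k$. Then $\mu(a)$ equals $\sum_{k:r_k\ge3}S_k$ at the center. It equals $-S_k$ at the tip of each nonempty arm, and it vanishes at all other vertices.

Let $K$ act as $\sum_{k\in[l]}S_k$ on $V_0$ and as zero elsewhere. Let $L_k$ act as $S_k$ on $V_{(k,r_k-2)}$ and as zero elsewhere. For $r_k=2$ this vertex is the center. Then $\mu(a)=K+L$ with $L:=-\sum_kL_k$.

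Let $|\cdot|_2$ be the standard norm, and define $|\cdot|_1$ on $V_{(k,j)}$ by

$$
|x|_1^2:=\|HS_k^jx\|^2+\gamma^2\|x\|^2 .
$$

At the center $j=0$, and the formula does not depend on $k$.

All arrows have norm at most $1$ for $|\cdot|_2$, and the same holds for $|\cdot|_1$. Indeed, an inward arrow preserves the first term and does not increase the second. An outward arrow preserves the second term and, by (8), does not increase the first.

**Step 3: Applying the trace inequality.** For $x\in V_0$, (9) gives $|Kx|_2\le\epsilon\|Hx\|/\gamma$. Hence $|K|_{1\to2}\le\epsilon/\gamma$. For $x\in V_{(k,r_k-2)}$, (8) gives

$$
|L_kx|_1^2=\|HS_k^{r_k-1}x\|^2+\gamma^2\|S_kx\|^2\le2\gamma^2\|x\|^2 .
$$

Hence $|L|_{2\to1}\le\sqrt2\,l\gamma$, and so $|K|_{1\to2}|L|_{2\to1}\le\sqrt2\,l\epsilon$.

Since $|\mathrm{Tr}\,K|\le ld$, Proposition 3 applies with $M=\sqrt{ld}$. It yields $\mathrm{Tr}(EH)\le C\gamma\epsilon^{1/h}$. Together with (9), this gives

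$$
\epsilon^2\le C\gamma\,\epsilon^{1/h}\le C(g+\epsilon^2)\,\epsilon^{1/h}.
$$

On a smaller neighborhood we have $C\epsilon^{1/h}\le\frac12$, and then $\epsilon^{2-1/h}\le2Cg$. Squaring and using $F=\epsilon^2/2$ proves the theorem. ∎

### Proof of Theorem 2

Let $N:=s-2$. Steps 1 to 4 treat the zero target, and Step 5 passes to the given data.

**Step 1: A module with a path of length $N$.** The left module $\Pi e_0/\bigoplus_{j>N}\Pi_je_0$ is finite-dimensional and graded by path length. Its degree $N$ part is nonzero by Proposition 2. Among its graded quotients with nonzero degree $N$ part, choose one of least dimension, and call it $V$.

Write $V=\bigoplus V_{v,j}$, where $v$ is the vertex and $0\le j\le N$ is the degree. This is a representation $a$ with $\mu(a)=0$, in which every arrow raises the degree by one. It has three further properties.

1. The degree $0$ part is spanned by the image $w$ of $e_0$, and the vectors $pw$ span $V$.
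2. The degree $N$ part is spanned by one vector $z$. Otherwise, we could divide by a line in some $V_{v,N}$ and obtain a smaller quotient.
3. Every nonzero $x\in V_{v,j}$ is sent to a nonzero multiple of $z$ by some path. Otherwise, we could divide by the submodule generated by $x$.

Let $V_0:=\bigoplus_jV_{0,j}$ be the space at the center, and let $n:=\dim V_0\le n_s$.

For $t\in(0,1)$, let $\Delta$ act as $t^j$ in degree $j$, and let $\pi$ be the projection onto degree $N$. Define

$$
\Theta:=\Delta^4e_0-\chi\pi,\qquad\chi:=\mathrm{Tr}(\Delta^4e_0)\in[1,n].
$$

Then $\mathrm{Tr}\,\Theta=0$, and $\Theta$ acts as a scalar $\theta_{v,j}$ on each $V_{v,j}$.

**Step 2: Balancing.** We claim that there is an inner product, making the spaces $V_{v,j}$ orthogonal, for which

$$
\sum_v\sum_{u\sim v}\big(a_{uv}^\top a_{uv}-a_{uv}a_{uv}^\top\big)=\Theta . \tag{10}
$$

For $N=0$ both sides vanish, so let $N\ge1$. Fix $t$, and fix bases of the spaces $V_{v,j}$ that include $w$ and $z$. For a positive definite block diagonal Gram matrix $Q=(Q_{v,j})$, define

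$$
\xi(Q):=1+\sum_v\sum_{u\sim v}\mathrm{Tr}\big(Q^{-1}a_{uv}^\top Qa_{uv}\big),\qquad\Phi(Q):=\xi(Q)+\sum_{v,j}\theta_{v,j}\log\det Q_{v,j}.
$$

Since $\mathrm{Tr}\,\Theta=0$, rescaling $Q$ does not change $\Phi$. We normalize $Q$ so that $z$ has length $1$.

In the norm given by $Q$, every path of length at most $N$ has operator norm at most $\xi^{N/2}$. For $x\in V_{v,j}$ and $|p|=N-j$, write $px=\ell_p(x)z$. Then $\ell_p(x)^2\le\xi^Nx^\top Qx$. By property 3, the functionals $\ell_p$ span the dual of $V_{v,j}$, which bounds $Q$ from below. By property 1, the vectors $pw$ span $V$, which bounds $Q$ from above. We obtain

$$
c\,\xi^{-N}I\preceq Q\preceq C\,\xi^NQ_{0,0}\,I, \tag{11}
$$

where $Q_{0,0}$ is the squared length of $w$, and $c,C>0$ do not depend on $Q$.

The block of $z$ contributes nothing to the logarithmic sum in $\Phi$. All other weights $\theta_{v,j}$ are nonnegative, and $\theta_{0,0}=1$. The lower bound in (11) thus gives

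$$
\Phi\ge\xi-C-C\log\xi+\log Q_{0,0},\qquad\log Q_{0,0}\ge-C-N\log\xi .
$$

Hence $\xi$ and $Q_{0,0}$ are bounded on each normalized sublevel set of $\Phi$. By (11), such a set is a compact subset of the positive definite cone. Therefore $\Phi$ has a minimizer.

Change the bases so that this minimizer is $Q=I$. The derivative of $\Phi$ in a symmetric block diagonal direction $\Xi$ is

$$
\mathrm{Tr}\Big[\Xi\Big(\Theta-\sum_v\sum_{u\sim v}\big(a_{uv}^\top a_{uv}-a_{uv}a_{uv}^\top\big)\Big)\Big].
$$

The matrix multiplying $\Xi$ is itself symmetric and block diagonal, so it vanishes. This proves (10), and we use this inner product from now on.

Take the trace of (10) over the degrees $0,\dots,j$. The left side telescopes to the sum of the squared Frobenius norms of the arrows restricted to degree $j$. The right side is at most $n$. Thus the arrows are bounded uniformly in $t$. All constants below are independent of $t$.

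**Step 3: Nearly nilpotent matrices with a positive sum.** Define a new representation on $V$ by

$$
b_{uv}:=a_{uv}+\sigma_u\,a_{vu}^\top .
$$

Its arrows are bounded and change the degree by at most one. For $u\sim v$ we have $\sigma_u=-\sigma_v$, and so

$$
\sigma_v\,b_{vu}b_{uv}=\sigma_v\,a_{vu}a_{uv}-\sigma_v\,(a_{vu}a_{uv})^\top+a_{uv}^\top a_{uv}-a_{vu}a_{vu}^\top .
$$

Summing this identity, and using $\mu(a)=0$ and (10), we obtain $\mu(b)=\Theta$.

Fix $k$ and write $r:=r_k$. Let $x_j$ be the arrow of $b$ from $(k,j-1)$ to $(k,j)$, and let $y_j$ be the reverse arrow. Put $x_{r-1}=y_{r-1}:=0$. Define $U_k:=y_1x_1$, an operator on $V_0$. At the center, the equation $\mu(b)=\Theta$ reads $\sum_kU_k=(\Delta^4-\chi\pi)e_0$. Set

$$
S_1:=U_1+\chi\pi e_0,\qquad S_k:=U_k\quad(k\ge2).
$$

These operators are bounded, they change the degree by at most two, and

$$
\sum_kS_k=\Delta^4\quad\text{on }V_0 . \tag{12}
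$$

At the vertex $(k,j)$, for $1\le j\le r-2$, the equation $\mu(b)=\Theta$ reads

$$
x_jy_j=-y_{j+1}x_{j+1}\pm\chi\,\pi e_{(k,j)} . \tag{13}
$$

We claim that $(y_jx_j)^{r-j}$ is a combination of boundedly many products, with bounded coefficients, each containing a factor $\pi$ and at most $2(r-j)-2$ arrows. We use downward induction on $j$. For $j=r-1$ the operator is zero. For smaller $j$, substitute (13) into

$$
(y_jx_j)^{r-j}=y_j(x_jy_j)^{r-j-1}x_j .
$$

Every resulting term that contains $\pi$ has the required form. The only other term is $\pm y_j(y_{j+1}x_{j+1})^{r-j-1}x_j$, which has it by induction. This proves the claim.

Taking $j=1$, we see that $S_k^{r-1}$ is such a combination, with at most $2r-4$ arrows in each product. This includes $k=1$, because every additional term contains $\pi$ and at most $r-2$ factors $U_1$.

A product containing $\pi$ must pass through degree $N$. It can therefore connect degree $j$ to degree $i$ only if $(N-j)+(N-i)\le2r-4$, that is, only if $i+j\ge2(s-r)$. Consequently,

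$$
\|\Delta S_k^{r_k-1}\Delta\|\le Ct^{2(s-r_k)} . \tag{14}
$$

**Step 4: The branches.** Identify $V_0$ with $\mathbb R^n$ by an orthonormal basis, restrict $\Delta$ to $V_0$, and define

$$
P_k:=t^{2s}\Delta^{-1}S_k\Delta^{-1}.
$$

By (12), $E:=\sum_kP_k=t^{2s}\Delta^2$. This matrix is symmetric and has norm $t^{2s}$. Moreover, $\|P_k\|\le Ct^{2s-2N}=Ct^4$, which is at most $1$ for small $t$.

Since $S_k$ changes the degree by at most two,

$$
\|P_kE\|=t^{4s}\|\Delta^{-1}S_k\Delta\|\le Ct^{4s-2},\qquad\|EP_k\|=t^{4s}\|\Delta S_k\Delta^{-1}\|\le Ct^{4s-2}.
$$

By (14),

$$
\|E(P_kE)^{r_k-1}\|=t^{2s+4s(r_k-1)}\,\|\Delta S_k^{r_k-1}\Delta\|\le Ct^{(4s-2)r_k}.
$$

Proposition 4 now applies to every branch, with $H=E$ and $\gamma=C_1t^{4s-2}$ for a large constant $C_1$. Together with (3), it gives $n\times n$ matrices $B_{kq}(t)$ such that, for the zero target,

$$
\|B_{kq}(t)\|\le2,\qquad F\ge\tfrac12t^{4s},\qquad\|\nabla F\|\le Ct^{4s-2}. \tag{15}
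$$

**Step 5: The minimizer.** The matrix $T=(R-I)Z_0$ has a kernel of dimension at least $n$. Orthogonal changes of the input and output coordinates act isometrically on the parameters $B$. By the singular value decomposition, we may therefore assume that $T=\mathrm{diag}(0_n,D)$, with $D$ diagonal and nonnegative.

Let $B^*_{kq}:=0$ for $k<l$, and let $B^*_{lq}:=\mathrm{diag}(0_n,D^{1/r_l})$. At this point $E=0$, and $P_k=0$ for all $k<l$. By Proposition 1, $B^*$ corresponds to a global minimizer $A^*$ of $f$. If $R=I$, then $A^*=0$.

Fix any neighborhood of $B^*$. For $\rho\in(0,1]$, consider the points with blocks

$$
B^*_{kq}+\mathrm{diag}\big(\rho^{1/r_k}B_{kq}(t),\,0\big).
$$

For a small fixed $\rho$, they lie in the neighborhood for all small $t$. Their error matrix is $\mathrm{diag}(\rho E,0)$. Their gradient blocks are those of Step 4, multiplied by $\rho^{2-1/r_k}\le1$ and padded with zeros. If (1) held with order $\alpha$ on the neighborhood, then (15) would give

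$$
\big(\tfrac12\rho^2t^{4s}\big)^{2-1/\alpha}\le\lambda\,C\,t^{8s-4}\qquad\text{for all small }t .
$$

This forces $8s-4s/\alpha\ge8s-4$, that is, $\alpha\ge s$. Proposition 1 transfers the conclusion to $f$. ∎

### Proof of Corollary 1

If $h$ is finite, Theorem 1 gives every order $\alpha\ge h$, and Theorem 2 with $s=h$ excludes the others. If $h=\infty$, Theorem 2 applies for every $s\ge2$ and excludes all orders. For equal depths, Table 1 shows that $h$ is finite exactly when $r=2$, or $l\le2$, or $l=r=3$. These are the cases in which $(l-2)(r-2)\le1$. ∎

## B Proof of the Gradient Identities (3) and (4)

Fix a branch and drop its index. Write $B_{>q}:=B_r\cdots B_{q+1}$ and $B_{<q}:=B_{q-1}\cdots B_1$, so that $G_q(H)=B_{<q}HB_{>q}$.

Perturbing $B_q$ by $\Xi$ changes $E$ by $B_{>q}\Xi B_{<q}$. The first-order change of $F$ is

$$
\mathrm{Tr}\big(E^\top B_{>q}\Xi B_{<q}\big)=\mathrm{Tr}\big(G_q(E^\top)\,\Xi\big),
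$$

which proves (3).

The first two identities in (4) follow from $B_rB_{<r}=P=B_{>1}B_1$. For the third, note that $B_{>q}B_{<q+1}=P$ for $1\le q\le r-1$, while $B_{<1}=B_{>r}=I$. Hence

$$
G_1(H)\cdots G_r(H)=H\,(B_{>1}B_{<2})\,H\cdots(B_{>r-1}B_{<r})\,H=H(PH)^{r-1}.\qquad∎
$$
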